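# Splitting Valid Inequalities: A Short Proof of the 3-Sum Theorem for the Triangle-Free Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a 3-sum of two graphs $G_1$ and $G_2$. Under a local condition on the triangles near the cutset, Bendali, Mahjoub and Mailfert (2002) proved that the triangle-free subgraph polytope of $G$ is described by the systems for $G_1$ and $G_2$ together with a family of mixed constraints. We give a short proof of this theorem under the same condition. An explicit formula splits every valid inequality for $G$ into one valid inequality for each piece, and linear programming duality completes the argument. In a few more lines, the same splitting yields their theorem that the composed system is TDI whenever the two systems it is built from are TDI.

**Keywords:** triangle-free subgraph polytope, 3-sum, mixed constraint, duality, total dual integrality

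## 1. Introduction

A graph $G=(V,E)$ is a *3-sum* of its subgraphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ if $G$ is their union and their intersection is a triangle. An edge set is *triangle-free* if it contains no triangle. The *triangle-free subgraph polytope* $P_\Delta(G)$ is the convex hull of the incidence vectors $x^T$ of the triangle-free sets $T\subseteq E$. This polytope has full dimension, and its points satisfy the *trivial* and *triangle* inequalities

$$0\le x(e)\le 1\qquad\text{for every edge } e, \tag{1}$$

$$x(\Delta)\le 2\qquad\text{for every triangle } \Delta, \tag{2}$$

where $x(F)$ stands for $\sum_{e\in F}x(e)$. Our subject is the passage from linear descriptions of $P_\Delta(G_1)$ and $P_\Delta(G_2)$ to one of $P_\Delta(G)$.

Compositions along small cutsets are known for the max-cut problem (Barahona, 1983), the bipartite subgraph polytope (Fonlupt et al., 1992) and the acyclic subgraph polytope (Barahona et al., 1994). For $P_\Delta(G)$, Euler and Mahjoub (1991) proved that 1-sums and 2-sums create no new inequalities. Bendali et al. (2002) treated the 3-sums that satisfy condition (H) of Section 3.1. Their main theorem says that the only new inequalities are certain *mixed constraints*. They prove it by excluding a fractional extreme point, through four claims and a case analysis of the constraints tight at that point. They also show that total dual integrality is preserved, by a separate induction on the weights with six further claims.

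We derive both theorems from one direct computation (Lemma 3.2). Given a valid inequality for $G$, three optimal values on each side of the cutset determine a valid inequality for each piece. The sum of these two, less a multiple of the inequality of the common triangle, implies the given inequality. A mixed constraint has the same form, and the main theorem follows by comparing the coefficients of one variable on each side. No analysis of extreme points and no induction are needed.

Several ingredients come from earlier work. Recording the optimal values of a piece as weights on the cutset is the device of Barahona (1983), and Bendali et al. (2002, Lemma 2.1) use it for 2-node cutsets. Our Lemmas 2.1 and 3.1 condense the exchange arguments of their Lemmas 3.1 and 3.2. Closest to our splitting is the last case of their TDI proof (Claim 6), a proof for which they credit Barahona et al. (1994) and Mahjoub (1995). There they split weight vectors of a special form, using their main theorem, and then pair two dual solutions. What we add is that *every* valid inequality can be split, explicitly and with no prior description of $P_\Delta(G)$.

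Section 2 contains the one property of facets that is needed to state the theorem. Section 3 proves the theorem, Section 4 deduces total dual integrality, and Section 5 comments on the hypothesis. We first fix some notation.

We write $T+e$ and $T-e$ for $T\cup\{e\}$ and $T\setminus\{e\}$. The *slack* of an inequality $ax\le b$ is the affine function $b-ax$, and we identify a linear system with its set of slacks. Apart from elementary properties of facets, we use only the duality theorem of linear programming (see Schrijver, 1986), in the following form.

> If a finite system $\mathcal S$ defines a nonempty polytope $P$, and $t(x)=\lambda-wx$ has minimum $0$ on $P$, then $t=\sum_{s\in\mathcal S}y_s\,s$ for some $y\ge0$.

These vectors $y$ are exactly the optimal dual solutions of $\max\{wx: x\in P\}$. Thus $\mathcal S$ is *totally dual integral* (TDI) if and only if $y$ can be chosen integer whenever $w$ is integer.

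## 2. A structural property

**Lemma 2.1.** *Let $ax\le b$ define a facet of $P_\Delta(G)$ that is not defined by (1) or (2). Suppose that an edge $e$ lies in exactly two triangles $\Delta$ and $\Delta'$, and that the edges $f\in\Delta$ and $g\in\Delta'$ each lie in only one triangle. Then $a\ge 0$ and $a(f)=a(e)=a(g)$.*

**Proof:** Call a triangle-free set $T$ *tight* if $ax^T=b$. By hypothesis, each inequality in (1) and (2) is strict for some tight set. In particular, every edge belongs to a tight set, and deleting it from that set shows that its coefficient is nonnegative.

Take a tight set $T$ with $f\notin T$. Since $T-e+f$ is triangle-free, $a(f)\le a(e)$.

Next take a tight set $T$ with $|T\cap\Delta|\le1$. If $e\notin T$, then $T-g+e$ is triangle-free, so $a(e)\le a(g)$. If $e\in T$, then $f\notin T$ and $T+f$ is triangle-free, so $a(f)=0$. In that case take a tight set $T'$ with $e\notin T'$. Since $T'-f-g+e$ is triangle-free, we again get $a(e)\le a(f)+a(g)=a(g)$.

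Hence $a(f)\le a(e)\le a(g)$, and equality holds by symmetry. ∎

## 3. Composition of the polytopes

### 3.1. The 3-sum and its linear system

Let $G$ be a 3-sum of $G_1$ and $G_2$ with common triangle $\Delta_0=E_1\cap E_2=\{e_1,e_2,e_3\}$. Every triangle of $G$ lies in $G_1$ or in $G_2$. We assume the condition of Bendali et al. (2002):

**(H)** For $k=1,2$, there are four distinct edges $f_k,f_k',g_k,g_k'\in E_k\setminus\Delta_0$ such that the triangles of $G_k$ meeting $A_k=\Delta_0\cup\{f_k,g_k\}$ are exactly $\Delta_0$, $\{e_k,f_k,f_k'\}$ and $\{e_3,g_k,g_k'\}$.

Put $\hat E_k=E_k\setminus A_k$ and $A=A_1\cup A_2$. Also put $h_1=e_2$ and $h_2=e_1$. Then $\Delta_0=\{e_k,h_k,e_3\}$, and

$$\Delta_0 \text{ is the only triangle of } G_k \text{ that contains } h_k. \tag{3}$$

Apply Lemma 2.1 in $G_k$ with $(f,e,g)=(h_k,e_k,f_k)$ and with $(f,e,g)=(h_k,e_3,g_k)$. It shows that every facet other than (1) and (2) has the same nonnegative coefficient on all of $A_k$. After scaling, $P_\Delta(G_k)$ is therefore defined by the trivial and triangle inequalities of $G_k$ together with inequalities

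$$\sum_{e\in\hat E_k}a_i^k(e)x(e)\le b_i^k,\qquad i\in I_1^k, \tag{4}$$

$$\sum_{e\in\hat E_k}a_j^k(e)x(e)+x(A_k)\le b_j^k,\qquad j\in I_2^k. \tag{5}$$

Fix any system $\mathcal S_k$ of this form that defines $P_\Delta(G_k)$. It need not be minimal. The *mixed constraints* are

$$\sum_{e\in\hat E_1}a_j^1(e)x(e)+\sum_{e\in\hat E_2}a_l^2(e)x(e)+x(A)\le b_j^1+b_l^2-2,\qquad j\in I_2^1,\ l\in I_2^2. \tag{6}$$

Let $\mathcal S$ consist of $\mathcal S_1$, $\mathcal S_2$ and the mixed constraints, and let $Q(G)\subseteq\mathbb R^E$ be the polytope it defines. Here and below, a function on $\mathbb R^{E_k}$ is also regarded as a function on $\mathbb R^E$.

Let $s_0(x)=2-x(\Delta_0)$, and let $L_k\subseteq\mathcal S_k$ consist of $s_0$ and the slacks of (5). We shall use only two features of these systems, both immediate from the definitions.

**(P1)** Every member of $L_k$ has coefficient $-1$ on $x(h_k)$. The only other members of $\mathcal S_k$ involving this variable are $x(h_k)$ and $1-x(h_k)$.

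**(P2)** If $s_1\in L_1$ and $s_2\in L_2$, then $s_1+s_2-s_0\in\mathcal S$. Indeed, this function is $s_2$ if $s_1=s_0$, it is $s_1$ if $s_2=s_0$, and otherwise it is the slack of a mixed constraint. Every mixed constraint arises in this way.

### 3.2. Splitting and the polytope $P_\Delta(G)$

We begin with the easy inclusion.

**Lemma 3.1.** $P_\Delta(G)\subseteq Q(G)$.

**Proof:** Let $T\subseteq E$ be triangle-free and let $x=x^T$. Clearly $x$ satisfies $\mathcal S_1$ and $\mathcal S_2$. Let $s_1\in L_1$ and $s_2\in L_2$. Choose $D\subseteq\{h_1,h_2\}\setminus T$ so that $T\cup D$ contains exactly two edges of $\Delta_0$. If $h_k\in D$, then $(T\cap E_k)+h_k$ is triangle-free by (3), so $s_k(x)\ge1$ by (P1). Hence $s_1(x)+s_2(x)\ge|D|=s_0(x)$, and $x$ satisfies the mixed constraints. ∎

The other inclusion rests on the following splitting.

**Lemma 3.2.** *Let $t(x)=\lambda-wx$ be nonnegative on $P_\Delta(G)$. Then*

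$$t=t_1+t_2-\alpha s_0+\gamma\,x(e_3), \tag{7}$$

*where $\alpha,\gamma\ge0$ and, for $k=1,2$, $t_k$ is an affine function on $\mathbb R^{E_k}$ such that*

(a) *$t_k$ is nonnegative on $P_\Delta(G_k)$ and vanishes at a point of $P_\Delta(G_k)$ with $x(h_k)=0$;*

(b) *the coefficient of $x(h_k)$ in $t_k$ is $-\alpha$.*

*If $w$ and $\lambda$ are integer, then so are $\alpha$, $\gamma$ and the coefficients of $t_1$ and $t_2$.*

**Proof:** Let $F_k=E_k\setminus\{h_k,e_3\}$. The sets $F_1$, $F_2$ and $\{e_3\}$ partition $E$, and $e_k\in F_k$. Maximizing over subsets $S\subseteq F_k$, define

$$
\begin{aligned}
p_k&=\max\{w(S): S \text{ is triangle-free}\},\\
q_k&=\max\{w(S): S+e_3 \text{ is triangle-free}\},\\
r_k&=\max\{w(S): S+e_3 \text{ is triangle-free and } e_k\notin S\}.
\end{aligned}
$$

By (3), every triangle of $G$ other than $\Delta_0$ lies in $F_1+e_3$ or in $F_2+e_3$. So the union of sets attaining $p_1$ and $p_2$ is triangle-free. The same is true of the union of $\{e_3\}$ with sets attaining $r_1$ and $q_2$, or $q_1$ and $r_2$. Therefore

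$$p_1+p_2\le\lambda,\qquad w(e_3)+\max\{r_1+q_2,\ q_1+r_2\}\le\lambda. \tag{8}$$

Put

$$\alpha=\min\{q_1-r_1,\ q_2-r_2\},\qquad \gamma=\lambda-w(e_3)-(q_1+q_2-\alpha),$$

$$\lambda_1=p_1+\alpha,\qquad \lambda_2=\lambda-p_1+\alpha.$$

Clearly $\alpha\ge0$. The first inequality in (8) gives $\lambda_k\ge p_k+\alpha$ for $k=1,2$, and the second says that $\gamma\ge0$. Let $t_k$ be the slack of

$$\sum_{e\in F_k}w(e)x(e)+\alpha\,x(h_k)+(\lambda_k-q_k)\,x(e_3)\le\lambda_k. \tag{9}$$

Property (b) and the integrality statement are evident. For a triangle-free set $T\subseteq E_k$, the left side of (9) at $x^T$ is at most

$$
\begin{array}{ll}
p_k+\alpha & \text{if } e_3\notin T,\\
q_k+(\lambda_k-q_k) & \text{if } e_3\in T,\ h_k\notin T,\\
r_k+\alpha+(\lambda_k-q_k) & \text{if } e_3,h_k\in T \text{ (so that } e_k\notin T).
\end{array}
$$

None of these bounds exceeds $\lambda_k$. The second equals $\lambda_k$ and is attained, by the definition of $q_k$. This proves (a).

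Finally, add the two inequalities (9) and subtract $\alpha$ times $x(\Delta_0)\le2$, side by side. The terms $\alpha\,x(h_k)$ cancel. Since $\lambda_1+\lambda_2=\lambda+2\alpha$, the right side becomes $\lambda$, and the coefficient of $x(e_3)$ becomes $\lambda+\alpha-q_1-q_2=w(e_3)+\gamma$. Thus $t_1+t_2-\alpha s_0=t-\gamma\,x(e_3)$, which is (7). ∎

The main theorem now follows.

**Theorem 3.3** (Bendali et al., 2002)**.** *If $G$ is a 3-sum of $G_1$ and $G_2$ satisfying (H), then $P_\Delta(G)=Q(G)$.*

**Proof:** By Lemma 3.1, it suffices to show that every affine function $t$ that is nonnegative on $P_\Delta(G)$ is nonnegative on $Q(G)$. Split $t$ as in Lemma 3.2. By (a) and duality,

$$t_k=\sum_{s\in\mathcal S_k}y_s^k\,s\qquad\text{with } y^k\ge0. \tag{10}$$

Evaluating (10) at the point given by (a) shows that $1-x(h_k)$ has multiplier zero. Comparing the coefficients of $x(h_k)$, using (b) and (P1), we get

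$$\sum_{s\in L_k}y_s^k\ge\alpha. \tag{11}$$

Now let $x\in Q(G)$, and choose $s_k\in L_k$ with $s_k(x)$ minimum. Every term of (10) is nonnegative at $x$, so (11) gives $t_k(x)\ge\alpha s_k(x)$. By (7) and (P2),

$$t(x)\ge\alpha\bigl(s_1(x)+s_2(x)-s_0(x)\bigr)\ge0.\qquad ∎$$

## 4. Total dual integrality

Taking integer multipliers in (10) gives the second theorem.

**Theorem 4.1** (Bendali et al., 2002)**.** *Let $G$ be a 3-sum of $G_1$ and $G_2$ satisfying (H). If the systems $\mathcal S_1$ and $\mathcal S_2$ of Section 3.1 are TDI, then so is $\mathcal S$.*

**Proof:** Let $w$ be an integer vector. By Theorem 3.3, $\lambda=\max\{wx:x\in Q(G)\}$ is an integer. Apply Lemma 3.2 to $t=\lambda-wx$. Then $\alpha$, $\gamma$ and the coefficients of $t_k$ are integer, so $y^k$ in (10) can be chosen integer. Thus $t_k$ is a sum of members of $\mathcal S_k$, with repetitions allowed. Inequality (11) holds for every choice of $y^k$, so at least $\alpha$ of these summands belong to $L_k$.

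Match $\alpha$ such summands of $t_1$ with $\alpha$ such summands of $t_2$. In (7), combine each matched pair $s_1,s_2$ with one copy of $-s_0$ to form $s_1+s_2-s_0$, which belongs to $\mathcal S$ by (P2). The remaining summands and the $\gamma$ copies of $x(e_3)$ also belong to $\mathcal S$. Hence $t$ is a nonnegative integer combination of members of $\mathcal S$, as required. ∎

## 5. Final remarks

As an example of the splitting, let $G_1$ and $G_2$ be the wheels with five and seven spokes, with $h_k$ on the rim of $G_k$. Consider the valid inequality $x(E)\le15$. Here $(p_1,q_1,r_1)=(6,6,5)$ and $(p_2,q_2,r_2)=(9,9,8)$, so $\alpha=1$ and $\gamma=0$. Formula (9) returns the two odd wheel inequalities $x(E_1)\le7$ and $x(E_2)\le10$.

The edges $f_k$ and $g_k$, and with them Lemma 2.1, served only to put the constraints in the form (5). Suppose that (H) is replaced by the weaker condition (3). In place of (5), take the facets other than (1) and (2) that involve $x(h_k)$, scaled to have coefficient $1$ on that variable. In place of (4), take the remaining facets other than (1) and (2). From two inequalities of the first kind, $ax\le b$ for $G_1$ and $a'x\le b'$ for $G_2$, form the mixed constraint

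$$ax+a'x-x(\Delta_0)\le b+b'-2.$$

Then (P1) and (P2) still hold, so Theorems 3.3 and 4.1 remain true for these systems, with the same proofs. We make no claim about 3-sums for which (3) fails.
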